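# A Strongly Polynomial Reduction of Generalized Fractional Programs over Base Polytopes to Programs over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex generalized fractional programs on a compact domain with two groups of constraints. The first consists of arbitrary convex inequalities. The second requires a linear image of the variables to lie in the base polytope of a real-valued submodular function on $n$ elements, given by an evaluation oracle. We show that, starting from any feasible point, an exact optimum is found by exactly solving $O(n^6\log n)$ master problems. In each of them the base polytope is replaced by the set of balance vectors of a capacitated network on $n$ nodes. All work outside the master problems is strongly polynomial. The bound is independent of the numbers of ratios and constraints and of all numerical data, and no constraint qualification is needed. The last master problem has the same optimal multipliers as the standard dual of the original program. Combined with known flow algorithms, the reduction yields strongly polynomial algorithms for capacitated submodular flows with gains and linear costs, and for capacitated submodular flows with separable convex quadratic costs. A variant treats the perfect matching polytope of a graph with $n$ edges by $O(n^2\log n)$ master problems of polynomial size.

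**Key words:** Generalized fractional programming, decomposition, duality, submodular flows, strong polynomiality.

## 1. Introduction

A generalized fractional program asks for a feasible point at which the worst of finitely many ratios is as small as possible. In the convex case it can be attacked from the primal side (Crouzeix *et al.*, 1985) or from the dual side (Barros *et al.*, 1996a, 1996b). The standard dual (Jagannathan and Schaible, 1983) moves the "difficult" constraints into the objective and leaves a problem over the "easy" ones. Barros *et al.* (1996b) gave an algorithm for this dual. They pointed out that the benefit of the splitting is lost in their method, because every iteration solves a problem containing both groups of constraints. Their convergence analysis also needs a Slater condition, and its global rate depends on the spread of the denominators. It is natural to ask whether the two groups can be kept apart, and at what price.

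The question is sharpest when the easy constraints describe a combinatorial polytope, such as the base polytope of a submodular function. Such a polytope may have no linear formulation of polynomial size (Rothvoss, 2013), while the combinatorial algorithms for it do not accept general side constraints. Simplicial decomposition (von Hohenbalken, 1977) separates the two groups and terminates finitely, but comes with no polynomial bound. The ellipsoid method (Grötschel *et al.*, 1988) depends on the size of the numbers and in general only approximates nonlinear problems. The exact oracle method of Dadush *et al.* (2026) for linear programs depends on a condition number of the constraints.

Exact methods with data-independent bounds are known in several special cases:

- one linear ratio (Megiddo, 1979; Radzik, 1992);
- line search in a submodular polyhedron (Nagano, 2007);
- a fixed number of linear side constraints (Norton *et al.*, 1992);
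- linear programs whose constraint matrix has small integer entries, including submodular flows (Frank and Tardos, 1987);
- separable convex objectives without side constraints (Fujishige, 1980; Groenevelt, 1991).

In this paper we allow any number of ratios and any number of convex side constraints, with arbitrary real data. We prove that such a program over a base polytope reduces, exactly and in strongly polynomial time, to the same program over networks. The combinatorial part of the method never sees the ratios or the difficult constraints, and the master problems never see the submodular function. We assume that the master problems are solved exactly, and we do not bound their cost in general. Since they add only ordinary flow variables, however, algorithms for network problems carry over to the submodular versions of these problems. This gives two unconditional results which appear to be new (Corollary 10).

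Several ingredients are borrowed. Exchange capacities are classical (Fujishige, 2005), and the approximation of a submodular function by a cut function appears in Devanur *et al.* (2013). Minimization over a contracted copy of the feasible set is used by Doikov and Nesterov (2023). Our count of iterations resembles the crossover argument of Vavasis and Ye (1996). The new steps are a contraction scheme which approaches the polytope from outside and needs only quasiconvexity, and a choice of its center which forces combinatorial progress for every objective.

Section 2 introduces the problem, the master problems and their duals. Section 3 develops the contraction scheme. The reduction is proved in Section 3.1 and specialized to linear and quadratic problems in Section 3.2. Section 4 gives a variant for 0–1 polytopes, and Section 5 contains final remarks.

## 2. Generalized Fractional Programming

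Let $\Omega\subset\mathbb R^q$ be compact and convex. Let $f,g:\Omega\to\mathbb R^m$ and $h:\Omega\to\mathbb R^r$ be continuous, with every $f_i$ and $h_j$ convex and every $g_i$ positive. We assume that $\mathcal Y:=\{x\in\Omega:h(x)\le0\}$ is nonempty and that one of the following conditions holds:

(C1) every $g_i$ is concave on $\Omega$ and every $f_i$ is nonnegative on $\mathcal Y$;

(C2) every $g_i$ is affine.

Given an $n\times q$ matrix $D$ and a nonempty polytope $B\subset\mathbb R^n$, we consider

$$\min\Big\{\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}:\ x\in\mathcal Y,\ Dx\in B\Big\}.\tag{P}$$

Ordinary convex programs correspond to $m=1$ and $g\equiv1$. With $\Sigma$ the unit simplex of $\mathbb R^m$, the standard dual of (P) is

$$\sup_{y\in\Sigma,\,z\ge0}d_B(y,z),\qquad d_B(y,z):=\min_{x\in\Omega,\ Dx\in B}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)}.\tag{D}$$

If (P) is feasible, the two optimal values agree (Jagannathan and Schaible, 1983). A Slater condition ensures that the supremum is attained (Barros *et al.*, 1996b, Proposition 1).

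The *master problem over a polytope $Q$* is (P) with $B$ replaced by $Q$. Solving it means either reporting infeasibility or returning an optimal $x$ together with $Dx$ and the optimal value. We will use polytopes $Q$ that are not contained in $B$, which is why the assumptions above are made on $\Omega$ and $\mathcal Y$.

It is convenient to eliminate $x$. With $\min\emptyset=+\infty$, put

$$\psi(u):=\min\Big\{\max_i\frac{f_i(x)}{g_i(x)}:\ x\in\mathcal Y,\ Dx=u\Big\},\qquad \vartheta(Q):=\min_{u\in Q}\psi(u).$$

We call $u\in B$ *feasible* if $\psi(u)<\infty$, and *optimal* if moreover $\psi(u)=\vartheta(B)$. The algorithms use only the following properties of $\psi$.

LEMMA 1. *The level sets $\{\psi\le\lambda\}$, $\lambda\in\mathbb R$, are compact. If $\psi(u)\le\lambda$, $\psi(p)\le\lambda$ and $0<\tau\le1$, then $\psi((1-\tau)u+\tau p)\le\lambda$, with strict inequality when $\psi(p)<\lambda$.*

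*Proof.* The level set is the image under $D$ of the compact set $\{x\in\mathcal Y:f(x)\le\lambda g(x)\}$. Let $x$ and $x'$ attain $\psi(u)$ and $\psi(p)$. Under (C1) we have $\lambda\ge0$, so under either condition each $f_i-\lambda g_i$ is convex. It is nonpositive at $x$ and $x'$, and negative at $x'$ if $\psi(p)<\lambda$. Evaluating it at $(1-\tau)x+\tau x'\in\mathcal Y$ gives the result. ∎

Our master problems are built from polytopes of the following kind.

DEFINITION 2. Let $0<\theta\le1$. A *$\theta$-model* of $B$ at $u\in B$ is a polytope $L(u)$ such that

$$u+\theta(B-u)\subseteq L(u)\subseteq B.$$

One master problem over a model tests optimality. At an optimum it also solves the standard dual.

PROPOSITION 3. *Let $u$ be feasible and let $Q$ be a $\theta$-model at $u$. Then $u$ is optimal if and only if $\vartheta(Q)=\psi(u)$. In that case (D) and the standard dual of the master problem over $Q$ have the same, possibly empty, set of optimal solutions.*

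*Proof.* We have $u\in Q\subseteq B$. If $p\in B$ is better than $u$, then so is $u+\theta(p-u)\in Q$, by Lemma 1. This proves the first assertion.

Now let $u$ be optimal, put $\lambda:=\psi(u)$, and let $x_*$ attain $\psi(u)$. Both duals have value $\lambda$, and $d_B\le d_Q\le\lambda$. It remains to show that $d_Q(y,z)=\lambda$ implies $d_B(y,z)\ge\lambda$. The function $\ell:=y^\top(f-\lambda g)+z^\top h$ is convex, satisfies $\ell(x_*)\le0$, and is nonnegative at every $x\in\Omega$ with $Dx\in Q$. For $x\in\Omega$ with $Dx\in B$ we therefore get

$$0\le\ell(x_*+\theta(x-x_*))\le(1-\theta)\ell(x_*)+\theta\ell(x)\le\theta\ell(x).$$

Hence $d_B(y,z)\ge\lambda$. ∎

The algorithms below start from a feasible point. To find one, or to show that there is none, we first apply them to

$$\psi_0(u):=\min_{x\in\mathcal Y}\|Dx-u\|_1.\tag{1}$$

This function is finite and convex and has the properties of Lemma 1. Any point of $B$ can serve as a start, and (P) is feasible exactly when $\min_B\psi_0=0$.

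## 3. Using Local Models to Solve Generalized Fractional Programs

Suppose that a $\theta$-model $L(u)$ is available at every $u\in B$. For $v\in B$ and $0<\eta<1$ let

$$B_\eta(v):=\eta v+(1-\eta)B.$$

This is a slightly shrunken copy of $B$. A constraint of $B$ is tightened by $\eta$ times its slack at $v$, so the constraints active at $v$ are not tightened at all. The following procedure replaces a feasible point $u$ by one that is at least as good as every point of $B_\eta(v)$.

ALGORITHM 1.

**Step** 0. Let $t_0:=1/\theta$, $s_0:=v$ and $k:=0$;

**Step** 1. Solve the master problem over $Q_k:=v+t_k(L(s_k)-v)$. If it is infeasible, return $u$ and **Stop**. Otherwise let $p_k\in Q_k$ be the minimizer found;

**Step** 2. If $t_k\le1$, return the better of $u$ and $p_k$ and **Stop**;

**Step** 3. Let $s_{k+1}:=v+(p_k-v)/t_k$ and $t_{k+1}:=(1-\theta)t_k+\theta(1-\eta)$. Let $k:=k+1$ and GoTo **Step** 1.

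LEMMA 4. *Algorithm 1 solves at most $1+\lceil\theta^{-1}\ln(1/(\theta\eta))\rceil$ master problems. It returns a point $u'\in B$ with*

$$\psi(u')\le\min\{\psi(u),\vartheta(B_\eta(v))\}.$$

*Proof.* Translate so that $v=0$. Since $s_{k+1}\in L(s_k)\subseteq B$, all models are defined. Moreover,

$$0<t_k-(1-\eta)=(1-\theta)^k(\theta^{-1}-1+\eta)\le e^{-\theta k}/\theta,$$

which gives the bound on the number of master problems. If $t_k\le1$, then $p_k\in t_kB\subseteq B$.

There is nothing more to prove if $\lambda:=\vartheta(B_\eta(v))$ is infinite. Otherwise choose $s\in B$ with $\psi((1-\eta)s)=\lambda$. We show by induction that $\vartheta(Q_k)\le\lambda$. For $k=0$ this follows from $Q_0\supseteq B$. If it holds for $k$, then by Lemma 1 the point

$$(1-\theta)p_k+\theta(1-\eta)s=t_{k+1}\big((1-\tau)s_{k+1}+\tau s\big),\qquad \tau:=\frac{\theta(1-\eta)}{t_{k+1}},$$

has value at most $\lambda$. Since $\tau\le\theta$, this point lies in $t_{k+1}L(s_{k+1})=Q_{k+1}$. ∎

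The lemma compares objective values exactly, with no error term. Thus (P) is solved as soon as $B_\eta(v)$ contains an optimal point. It remains to find a suitable $v$.

### 3.1. Nonlinear Case

Let $V:=\{1,\dots,n\}$ with $n\ge2$, and let $\rho:2^V\to\mathbb R$ be submodular with $\rho(\emptyset)=0$. Writing $u(T):=\sum_{i\in T}u_i$, we take

$$B:=\{u\in\mathbb R^n:\ u(T)\le\rho(T)\text{ for all }T\subseteq V,\ u(V)=\rho(V)\}.$$

For $u\in B$ the slack $\sigma_u(T):=\rho(T)-u(T)$ is a nonnegative submodular function. We use two known results.

First, every ordering of $V$ defines a *greedy vertex* of $B$, whose slack vanishes on all initial segments $T_1\subset\dots\subset T_n$. This vertex maximizes $w^\top u$ over $B$ whenever the ordering sorts $w$ nonincreasingly (Edmonds, 1970). Hence, if $\alpha_l\ge0$ is the difference between the $l$th and $(l+1)$st largest entries of $w$, then

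$$\max_{s\in B}w^\top s-w^\top u=\sum_{l=1}^{n-1}\alpha_l\,\sigma_u(T_l)\qquad(u\in B).\tag{2}$$

Second, the algorithm of Schrijver (2000) minimizes a submodular function in strongly polynomial time. It ends with a convex combination of at most $n$ greedy vertices whose negative entries add up to the minimum. For the function $\sigma_u$ this combination must be the zero vector. The algorithm therefore writes any $u\in B$ as a convex combination of at most $n$ greedy vertices of $B$.

Let $A$ be the set of the $N:=n(n-1)$ arcs $a=(i,j)$ with $i\ne j$, and put $\chi_a:=e_i-e_j$. The arc $(i,j)$ *leaves* $T$ if $i\in T$ and $j\notin T$. A *network polytope* is a set of the form

$$\Big\{b+\sum_{a\in A}\varphi_a\chi_a:\ 0\le\varphi_a\le\kappa_a\Big\},\tag{3}$$

with $b\in\mathbb R^n$ and finite capacities $\kappa_a\ge0$. Translates and positive multiples of network polytopes are again network polytopes. The *exchange capacity* of $a$ at $u\in B$ is

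$$c_u(a):=\max\{t:u+t\chi_a\in B\}=\min\{\sigma_u(T):a\text{ leaves }T\}.$$

It is computed by one submodular minimization.

LEMMA 5. *For $u\in B$ and $\emptyset\ne T\ne V$ we have*

$$\max_{a\text{ leaves }T}c_u(a)\le\sigma_u(T)\le\sum_{a\text{ leaves }T}c_u(a).\tag{4}$$

*Moreover, for $\theta:=1/(2N)$, a network polytope which is a $\theta$-model at $u$ can be computed in strongly polynomial time. Each of its data is a linear combination of $O(n^2)$ values of $\rho$ with rational coefficients of $O(\log n)$ bits.*

*Proof.* The left inequality is immediate. For $i\in T$ and $j\notin T$ let $T_{ij}$ attain the minimum defining $c_u(i,j)$. Then $T=\bigcup_{i\in T}\bigcap_{j\notin T}T_{ij}$. A nonnegative submodular function is subadditive for both unions and intersections, so the right inequality follows.

Write $u=\sum_j\mu_jv_j$ as a convex combination of at most $n$ greedy vertices. Put $K:=2nN$, $k_j:=\lfloor K\mu_j\rfloor$ and $\bar u:=\sum_jk_jv_j/\sum_jk_j$. The integers $k_j$ can be found by comparisons. Let $L(u)$ be the polytope (3) with $b:=\bar u$ and $\kappa_a:=c_{\bar u}(a)/N$. Its data have the stated form.

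Every point of $L(u)$ is the average of the $N$ points $\bar u+N\varphi_a\chi_a\in B$. Hence $L(u)\subseteq B$.

Conversely, let $s\in B$. Then $(s-\bar u)(V)=0$, and (4) gives

$$(s-\bar u)(T)\le\sigma_{\bar u}(T)\le\sum_{a\text{ leaves }T}c_{\bar u}(a).$$

By the theorem of Gale (1957), these cut conditions imply $s-\bar u=\sum_a\varphi_a\chi_a$ for some $0\le\varphi\le c_{\bar u}$. Thus $\bar u+(B-\bar u)/N\subseteq L(u)$.

Finally, the rounding removes total weight at most $n/K=\theta$, so $u\in\bar u+\theta(B-\bar u)$. It follows that $u+\theta(B-u)\subseteq\bar u+2\theta(B-\bar u)\subseteq L(u)$. ∎

In the rest of Section 3 we use these models. The next lemma shows by duality what is learned when Algorithm 1 misses the optimum: every better point leaves little room across one particular cut.

LEMMA 6. *Let $v\in B$, and let $u$ be feasible but not optimal, with $\psi(u)\le\vartheta(B_\eta(v))$. Then there is a set $T$ with $\sigma_v(T)>0$ such that, for every arc $a$ leaving $T$ and every $p\in\mathbb R^n$,*

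$$\psi(p)<\psi(u)\ \text{ and }\ p+t\chi_a\in B\quad\Longrightarrow\quad t\le n\eta\,\sigma_v(T).\tag{5}$$

*Proof.* Suppose not. For each $T$ with $\sigma_v(T)>0$ choose $a_T$, $p_T$ and $t_T$ violating (5). Let $u_*$ be optimal, and let $Y$ be the convex hull of $u_*$ and the finitely many points $p_T$. By Lemma 1 we have $\psi<\psi(u)$ on $Y$. The polytopes $Y$ and $B_\eta(v)$ are therefore disjoint, and some vector $w$ satisfies $\min_{p\in Y}w^\top p>\max_{s\in B_\eta(v)}w^\top s$. With $\gamma(p):=\max_{s\in B}w^\top s-w^\top p$, this reads

$$\gamma(p)<\eta\,\gamma(v)\qquad\text{for all }p\in Y.\tag{6}$$

Since $\gamma\ge0$ on $B$, taking $p=u_*$ shows that $\gamma(v)>0$. By (2) there is an index $l$ with $\alpha_l\sigma_v(T_l)\ge\gamma(v)/n>0$. Put $T:=T_l$. As $T$ consists of $l$ largest entries of $w$ and $a_T$ leaves $T$, we have $w^\top\chi_{a_T}\ge\alpha_l$. Therefore

$$\gamma(p_T)=\gamma(p_T+t_T\chi_{a_T})+t_T\,w^\top\chi_{a_T}\ge t_T\alpha_l>n\eta\,\alpha_l\sigma_v(T)\ge\eta\,\gamma(v),$$

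contradicting (6). ∎

Lemma 6 will let us lower an upper bound on some exchange capacity of an optimal point. With real data such bounds could decrease forever. We prevent this by the choice of $v$.

Let $\beta:A\to(0,+\infty]$ be given. For each value $t$ taken by $\beta$, let $G_t$ be the digraph on $V$ formed by the arcs with $\beta(a)>t$. We call an ordering of $V$ *compatible* with $\beta$ if, for every such $t$, the strongly connected components of $G_t$ are intervals, and every arc of $G_t$ between different components points from a later component to an earlier one.

A compatible ordering can be found in strongly polynomial time. Start with the complete digraph and run through the values of $\beta$ in increasing order. Whenever deleting arcs splits a component, arrange its pieces in reverse topological order within the interval it occupies. The last digraph has no arcs, so the process ends with an ordering.

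LEMMA 7. *Let $v$ be the greedy vertex of an ordering compatible with $\beta$. Let $\sigma_v(T)>0$, and let $t$ be the largest value of $\beta$ on the arcs leaving $T$. Then for every $p\in B$ there is an arc $a'$ with*

$$\beta(a')\le t\qquad\text{and}\qquad\sigma_v(T)\le nN\,c_p(a').$$

*Proof.* Call a set closed if no arc of $G_t$ leaves it, and let $M$ be the largest value of $\sigma_p$ on closed sets. The set $T$ is closed, and hence is a union of components of $G_t$. Each component has the form $C\setminus C'$, where $C'\subset C$ are closed initial segments. Since $\sigma_v(C)=\sigma_v(C')=0$, we have

$$(p-v)(C\setminus C')=\sigma_p(C')-\sigma_p(C)\le\sigma_p(C').$$

The right side is at most $M$, and it is zero for the first component of the ordering. Summing over the components contained in $T$ gives

$$\sigma_v(T)=\sigma_p(T)+(p-v)(T)\le M+(n-1)M=nM.$$

In particular $M>0$. By (4), a closed set attaining $M$ is left by an arc $a'$ with $c_p(a')\ge M/N$. This arc is not in $G_t$, so $\beta(a')\le t$. ∎

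To update the bounds we use one more type of master problem. Let $u$ be feasible but not optimal. We say that $t\ge0$ is *blocked* for the arc $a$ if

$$\vartheta\big(L(u)-\theta t\chi_a\big)\ge\psi(u).$$

The unblocked values are the $t\ge0$ for which some $p$ satisfies $\psi(p)<\psi(u)$ and $p+\theta t\chi_a\in L(u)$. They form an interval by Lemma 1, and this interval contains $0$ by Proposition 3. Hence the smallest blocked value in a finite list can be found by binary search.

We can now state the reduction. Its parameters are

$$\theta:=\frac1{2N},\qquad\zeta:=\frac1{2nN},\qquad\eta:=\frac1{8n^2N^3}.$$

ALGORITHM 2.

**Step** 0. Take a feasible $u$, and let $\beta(a):=+\infty$ for all $a\in A$;

**Step** 1. Compute the greedy vertex $v$ of an ordering compatible with $\beta$. Replace $u$ by the output of Algorithm 1 for $u$, $v$ and $\eta$;

**Step** 2. If $\vartheta(L(u))=\psi(u)$, return $u$ and **Stop**;

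**Step** 3. For every arc $a$, find the smallest positive number $t$ in $\{\zeta c_v(e):e\in A\}$ that is blocked for $a$. If there is one, let $\beta(a):=\min\{\beta(a),t\}$. GoTo **Step** 1.

THEOREM 8. *Let the assumptions of Section 2 hold, let $B$ be the base polytope of $\rho$, and let a feasible point be given. Algorithm 2 returns an optimal point after at most $N^2+1$ iterations. It solves $O(n^6\log n)$ master problems, all over network polytopes. The number of its other arithmetic operations, comparisons and evaluations of $\rho$ is polynomial in $n$.*

*If the values of $\rho$ are rational with at most $\ell$ bits, then the data of all these networks have size polynomial in $n$ and $\ell$.*

*Proof.* By Proposition 3 the algorithm stops exactly when $u$ is optimal in **Step** 2. Fix an optimal point $u_*$ and write $c_*:=c_{u_*}$. We first show that throughout the algorithm

$$c_*(a)\le\beta(a)\qquad\text{for all }a\in A.\tag{7}$$

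In **Step** 3 the point $u$ is not optimal, so $p:=u+\theta(u_*-u)$ satisfies $\psi(p)<\psi(u)$. If $0\le t\le c_*(a)$, then

$$p+\theta t\chi_a=u+\theta(u_*+t\chi_a-u)\in L(u),$$

and $t$ is not blocked for $a$. This proves (7).

Consider now an iteration that reaches **Step** 3. Let $\beta$ and $\beta^+$ be the bounds before and after that step. By Lemma 4 the hypotheses of Lemma 6 hold. Let $T$ be the set it provides, and let $a$ be an arc leaving $T$ with the largest value of $\beta$. Lemma 7, applied to $p=u_*$, and (7) give an arc $a'$ with

$$0<\frac{\sigma_v(T)}{nN}\le c_*(a')\le\beta(a')\le\beta(a).\tag{8}$$

By (4), some arc $e$ satisfies $\sigma_v(T)/N\le c_v(e)\le\sigma_v(T)$. For $t:=\zeta c_v(e)$ we obtain

$$\theta t\ge\frac{\sigma_v(T)}{4nN^3}>n\eta\,\sigma_v(T).$$

Since $L(u)\subseteq B$, it follows from (5) that $t$ is blocked for $a$. Together with (8) this yields

$$\beta^+(a)\le t\le\frac{\sigma_v(T)}{2nN}<c_*(a')\le\beta(a).$$

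Thus the bound on $a$ falls below the fixed number $c_*(a')$ in this iteration. The bounds never increase, so this happens at most once for each of the $N^2$ pairs $(a,a')$. Hence at most $N^2$ iterations reach **Step** 3.

By Lemma 4, **Step** 1 solves $O(N\log N)$ master problems. The $N$ binary searches of **Step** 3 also solve $O(N\log N)$. The total is $O(N^3\log N)=O(n^6\log n)$. Every master polytope is a translate of a positive multiple of a model from Lemma 5, and so is a network polytope computed in strongly polynomial time.

Finally, the factors $t_k$ of Algorithm 1 are rational numbers with $O(N\log^2N)$ bits. The translations involve only $t_k$, $\theta$, $\zeta$, a greedy vertex and its exchange capacities. The last assertion therefore follows from the last sentence of Lemma 5. ∎

By Proposition 3, the last master problem of Algorithm 2 has the same optimal multipliers as (D). The rounding in Lemma 5 ensures that the size of one master solution does not affect the size of later master problems.

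### 3.2. Linear and Quadratic Cases

Suppose that $\Omega$ is a polytope and $h$ is affine. A master problem then arises from (P) by replacing the condition $Dx\in B$ with

$$Dx-\sum_{a\in A}\varphi_a\chi_a=b,\qquad0\le\varphi\le\kappa.\tag{9}$$

For affine $f$ and $g$ it is an explicit generalized linear fractional program. The master problems for the function $\psi_0$ of (1) are linear programs, with two additional slack columns in each equation of (9).

Several conditions $D_jx\in B_j$ can be treated at once, because $B_1\times\dots\times B_k$ is the base polytope of the direct sum of the corresponding submodular functions. Applying Theorem 8 first to $\psi_0$ and then to $\psi$ gives the following result.

COROLLARY 9. *Linear programming over a polytope, with any number of additional constraints $D_jx\in B_j$ for base polytopes $B_j$ given by evaluation oracles, reduces in strongly polynomial time to ordinary linear programming. The same holds for convex quadratic programming. The matrices $D_j$ are arbitrary.*

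The columns added in (9) are ordinary network columns. This gives unconditional results when $D$ also has network structure.

COROLLARY 10. *Let $\Omega$ be a bounded box, let $B$ be the base polytope of a finite-valued submodular function given by an evaluation oracle, and let all data be rational. The problem $\min\{f(x):x\in\Omega,\ Dx\in B\}$ can be solved in strongly polynomial time in each of the following cases:*

*(1) $f$ is linear and $D$ has at most two nonzero entries in each column;*

*(2) $f$ is separable, convex and quadratic, and $D$ is the incidence matrix of a digraph.*

*Proof.* Linear programs with bounded or nonnegative variables, whose equality constraints have at most two nonzero entries per column, are solvable in strongly polynomial time (Dadush *et al.*, 2024). By (9) this class contains the master problems for $\psi_0$ in both cases, and those for $\psi$ in case (1). In case (2) the master problems for $\psi$ are minimum cost flow problems with separable convex quadratic costs. These are solvable in strongly polynomial time (Végh, 2016). Theorem 8 bounds both the number and the encoding length of the master problems. ∎

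Case (1) is the minimum cost submodular flow problem with gains and losses on the arcs. Case (2) includes the Euclidean projection onto the intersection of two base polytopes $B_1$ and $B_2$: take $Dx=(x,-x)$ and $B=B_1\times(-B_2)$, which is again a base polytope.

## 4. Algorithm for 0–1 Polytopes

Algorithm 1 does not use submodularity. In this section $B$ is the convex hull of a subset of $\{0,1\}^n$, and we assume that two routines are available. The first writes a point of $B$ as a convex combination of at most $n+1$ vertices. The second, given a vertex $v$, describes the *radial cone* $v+\operatorname{cone}(B-v)$ as the projection of a linear system of polynomial size.

For a vertex $v$ let

$$\ell_v(u):=\sum_{j:\,v_j=0}u_j+\sum_{j:\,v_j=1}(1-u_j),$$

and let $R(v)$ be the part of the radial cone on which $\ell_v\le1$. The affine function $\ell_v$ vanishes at $v$ and lies between $1$ and $n$ at every other vertex $v'$. A point $v+\sum_{v'\ne v}\mu_{v'}(v'-v)$ of $R(v)$ with $\mu\ge0$ therefore has $\sum\mu_{v'}\le1$ and belongs to $B$. Also $v+(B-v)/n\subseteq R(v)$. Hence $R(v)$ is a $(1/n)$-model at $v$.

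If $u=\sum_j\mu_jv_j$ is a convex combination of vertices, then $u+(s-u)/n=\sum_j\mu_j(v_j+(s-v_j)/n)$ for every $s\in B$. So $L(u):=\operatorname{conv}\bigcup_jR(v_j)$ is a $(1/n)$-model at $u$. It has a linear formulation of polynomial size (Balas, 1998).

Let $B$ be described within its affine hull by affine inequalities $\sigma\ge0$ whose values at the vertices lie in $\{0\}\cup[1,\Gamma]$. One can always take $\Gamma=n^{n/2}$. To see this, project $B$ injectively onto $\dim B$ coordinates, write each facet inequality as a determinant, and apply Hadamard's inequality. Put $\theta:=1/n$ and $\eta:=1/(2(n+1)^2\Gamma)$.

ALGORITHM 3.

**Step** 0. Take a feasible $u$;

**Step** 1. Decompose $u$ into at most $n+1$ vertices, and let $v$ be one of largest weight. Replace $u$ by the output of Algorithm 1 for $u$, $v$ and $\eta$;

**Step** 2. If $\vartheta(L(u))=\psi(u)$, return $u$ and **Stop**. Else GoTo **Step** 1.

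THEOREM 11. *Under the assumptions of Section 2 and of this section, Algorithm 3 returns an optimal point after at most $n+1$ iterations. It solves $O(n^2\log(2n\Gamma))$ master problems over polytopes with formulations of polynomial size, and calls the two routines polynomially often in $n$ and $\log\Gamma$.*

*Proof.* Let $v_k$ be the vertex chosen in iteration $k$, and suppose that this iteration ends with a nonoptimal point $u_k$. The set $Z:=\{p\in B:\psi(p)\le\psi(u_k)\}$ is compact and convex and contains a point better than $u_k$. Its centroid $\bar p$ lies in its relative interior, so $\psi(\bar p)<\psi(u_k)$ by Lemma 1. Lemma 4 then gives $\bar p\notin B_\eta(v_k)$.

Within the affine hull of $B$, the polytope $B_\eta(v_k)$ is described by the inequalities $\sigma\ge\eta\,\sigma(v_k)$. One of the slack functions, say $\sigma_k$, therefore satisfies

$$0\le\sigma_k(\bar p)<\eta\,\sigma_k(v_k)\le\eta\Gamma.$$

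By Minkowski's centroid inequality, a nonnegative affine function on a compact convex set of dimension at most $n$ is at most $n+1$ times its value at the centroid. Hence $\sigma_k\le(n+1)\eta\Gamma$ on $Z$.

Every later vertex $v_l$ has weight at least $1/(n+1)$ in a decomposition of a point of $Z$. Thus $\sigma_k(v_l)\le(n+1)^2\eta\Gamma=1/2$, which forces $\sigma_k(v_l)=0$. Since $\sigma_k(v_k)>0$, the vertex $v_k$ lies outside the affine hull of all later ones. The chosen vertices are therefore affinely independent, and there are at most $n+1$ of them. The remaining claims follow from Proposition 3 and Lemma 4. ∎

COROLLARY 12. *Let $B$ be the perfect matching polytope of a graph with $n\ge2$ edges. Under the assumptions of Section 2, and given a feasible point, (P) is solved exactly by $O(n^2\log n)$ master problems over polytopes with formulations of polynomial size.*

*Proof.* The radial cones of $B$ have explicit formulations of polynomial size (Ventura and Eisenbrand, 2003). Decompositions exist by Carathéodory's theorem, and for rational points they can be computed in polynomial time (Grötschel *et al.*, 1988). In the description of Edmonds (1965), the nonnegativity and odd-set inequalities have integer slacks of at most $n$ at every vertex. Theorem 11 thus applies with $\Gamma=n$. ∎

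In contrast, the perfect matching polytope itself has no linear formulation of polynomial size (Rothvoss, 2017).

## 5. Conclusions

When the easy constraints of a convex generalized fractional program describe a base polytope, they can be kept apart from the ratios and the difficult constraints. The price is a number of network master problems that depends only on the size of the ground set. The solution is exact, no Slater condition is required, and the optimal multipliers of the standard dual are preserved whenever they exist.

The results do not cover every polytope with an efficient optimization oracle. Section 4 needs compact formulations of the radial cones, and some tractable polyhedra have none (Walter and Weltge, 2019). We have not tried to minimize the exponent in Theorem 8, and we report no computational experience.

## References

Balas, E. (1998). Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, **89**, 3–44.

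Barros, A., Frenk, J., Schaible, S., and Zhang, S. (1996a). A new algorithm for generalized fractional programs. *Mathematical Programming*, **72**, 147–175.

Barros, A., Frenk, J., Schaible, S., and Zhang, S. (1996b). Using duality to solve generalized fractional programming problems. *Journal of Global Optimization*, **8**, 139–170.

Crouzeix, J., Ferland, J., and Schaible, S. (1985). An algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, **47**, 35–49.

Dadush, D., Koh, Z., Natura, B., Olver, N., and Végh, L. (2024). A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Dadush, D., Végh, L., and Zambelli, G. (2026). On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.

Devanur, N., Dughmi, S., Schwartz, R., Sharma, A., and Singh, M. (2013). On the approximation of submodular functions. arXiv:1304.4948.

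Doikov, N. and Nesterov, Yu. (2023). Affine-invariant contracting-point methods for convex optimization. *Mathematical Programming*, **198**, 115–137.

Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, **69B**, 125–130.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, New York.

Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, **7**, 49–65.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, **5**, 186–196.

Fujishige, S. (2005). *Submodular Functions and Optimization*, second edition. Elsevier, Amsterdam.

Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, **7**, 1073–1082.

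Groenevelt, H. (1991). Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European Journal of Operational Research*, **54**, 227–236.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, Berlin.

Jagannathan, R. and Schaible, S. (1983). Duality in generalized fractional programming via Farkas' lemma. *Journal of Optimization Theory and Applications*, **41**, 417–424.

Megiddo, N. (1979). Combinatorial optimization with rational objective functions. *Mathematics of Operations Research*, **4**, 414–424.

Nagano, K. (2007). A strongly polynomial algorithm for line search in submodular polyhedra. *Discrete Optimization*, **4**, 349–359.

Norton, C., Plotkin, S., and Tardos, É. (1992). Using separation algorithms in fixed dimension. *Journal of Algorithms*, **13**, 79–98.

Radzik, T. (1992). Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, pages 659–669.

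Rothvoss, T. (2013). Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, **142**, 255–268.

Rothvoss, T. (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, **64**(6), Article 41.

Schrijver, A. (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, **80**, 346–355.

Vavasis, S. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, **74**, 79–120.

Végh, L. (2016). A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, **45**, 1729–1761.

Ventura, P. and Eisenbrand, F. (2003). A compact linear program for testing optimality of perfect matchings. *Operations Research Letters*, **31**, 429–434.

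von Hohenbalken, B. (1977). Simplicial decomposition in nonlinear programming algorithms. *Mathematical Programming*, **13**, 49–68.

Walter, M. and Weltge, S. (2019). Extended formulations for radial cones. *Operations Research Letters*, **47**, 458–463.
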